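# ON THE WIDTH OF EASILY COMPUTABLE FACETS OF RANDOM KNAPSACK POLYTOPES

Claude

*Autonomous unpublished manuscript*

## Abstract

The *width* of a facet of a 0-1 polytope is the largest Hamming distance between two of its vertices. We consider knapsack polytopes with $n$ independent weights, uniform in $\{1,\dots,R\}$ with $R\ge n^{30}$, and capacity a fixed fraction of the total weight. With high probability, sequential lifting of a minimal cover yields a facet of width $\Omega(\sqrt n)$. We show that $\sqrt n$ is a threshold. With high probability, *every* nontrivial facet of width $w\ge 2000\sqrt n$ agrees, after scaling, with the knapsack inequality itself, up to an error of $R\cdot\max\{R^{-1/3},2^{-\Omega(w/\log n)}\}$ in each coefficient. These facets carry almost all the area of the nontrivial boundary. If the weights have $n^{\gamma}$ bits for a fixed $\gamma>0$, then no polynomial algorithm whose outputs are always facets finds one of them with inverse polynomial probability, unless the unique shortest vector problem with some polynomial gap is solvable in randomized polynomial time in the worst case.

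---

Facets of the knapsack polytope have served as cutting planes for general 0-1 programs since the work of Crowder, Johnson and Padberg [CJP]. One reason is that some of them are cheap. Zemel [Z] showed that any minimal cover can be lifted to a facet in $O(n^2)$ steps. He expected that the tractability would not extend to facets in general.

In the worst case this is now well understood. Recognizing a valid inequality is co-NP-complete [HZ], and recognizing a facet is $D^P$-complete [CZ]. Sequential lifting is NP-hard when variables may be fixed at one [CD], and so is separation for the standard families [GNS, DLZ]. These theorems concern specially constructed instances. They do not say which facets of an ordinary knapsack polytope are out of reach, or whether a better algorithm could produce much larger facets than lifting does. For random weights, Chvátal [C] and Hunsaker and Tovey [HT] proved exponential lower bounds for branching methods, the latter in the presence of simple lifted cover inequalities. Those bounds apply to prescribed classes of algorithms and cuts.

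In this paper we give an answer, for random weights, that covers all nontrivial facets. A facet with two vertices at Hamming distance above a constant times $\sqrt n$ is an almost exact copy of the knapsack inequality. When the weights are long, it therefore has huge coefficients and, under a standard assumption on lattices, cannot be found by a polynomial algorithm that is guaranteed to return facets. Zemel's algorithm reaches distance of order $\sqrt n$, so in this sense it is optimal up to a constant factor. The same threshold governs the strength of cuts: a sufficiently fractional point of the linear relaxation cannot be cut off appreciably by any valid inequality.

We also find that, under the same assumptions, separating the center of the constraint by a facet is hard on average. In contrast, optimizing independent uniform profits over the same polytope takes expected polynomial time [BV], although separation and optimization are equivalent in the worst case [GLS].

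Section II contains the definitions and the three main theorems. Section III derives the structure of wide facets from two auxiliary theorems. Section IV treats the computational questions. The auxiliary theorems are proved in Section V, and Section VI lists what remains open.

## II. Preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where $a_j\in\{1,\dots,R\}$ and $a_0\ge 2R$. We identify 0-1 points with subsets of $N$, and write $a(U)=\sum_{j\in U}a_j$. The *linear relaxation* consists of the points of $[0,1]^n$ satisfying (1). A set $S$ is a *minimal cover* if it violates (1) and none of its proper subsets does. A *lifted facet* of $S$ is a facet

$$\sum_{j\in N}\beta_jx_j\le\beta_0 \tag{2}$$

with $\beta_j=1$ on $S$ and $\beta_0=|S|-1$.

The facets $x_j\ge0$ and $x_j\le1$ are *trivial*. The *width* of a facet is the largest number of coordinates in which two of its vertices differ. We call (2) *$\Delta$-close* if, after multiplication by a positive number, $|\beta_j-a_j|\le\Delta$ for $j=0,1,\dots,n$. We measure how fractional a point $y\in[0,1]^n$ is by

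$$f(y)=\sum_{j\in N}y_j(1-y_j).$$

Throughout, $n$ is sufficiently large, $R\ge n^{30}$, and logarithms have base 2. The weights are *$\phi$-smooth*, where $1\le\phi\le n$, if they are independent and no $a_j$ takes any value with probability above $\phi/R$. They need not be identically distributed. In the *uniform model*, $\phi=1$ and $a_0=\lfloor\rho\,a(N)\rfloor$ for a fixed rational $\rho\in(0,1)$. In that model $a(N)\ge nR/3$, and hence $a_0\ge2R$, with probability $1-e^{-\Omega(n)}$. Put

$$w_0=2000\sqrt{\phi n},\qquad \delta(w)=\max\{R^{-1/3},\,2^{-w/(1200\log n)}\}.$$

A facet is *wide* if it is nontrivial and has width at least $w_0$. Note that $\delta(w)\le n^{-10}$ for $w\ge w_0$. We have not optimized the constants.

**Theorem 1:** Let the weights be $\phi$-smooth. With probability at least $1-2^{-\sqrt n}$, statements (i) and (ii) hold for all capacities $a_0\ge2R$ simultaneously. With probability $1-O(1/n)$, so does (iii).

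(i) Every wide facet, of width $w$, is $\delta(w)R$-close, and each of its vertices satisfies $ax\ge a_0-\delta(w)R$.

(ii) If $y$ is in the linear relaxation and $f(y)\ge w_0$, then $\bigl(1-\delta(f(y))R/a_0\bigr)\,y\in P$.

(iii) The coefficients $\beta_1,\dots,\beta_n$ of a wide facet of width $w$ are pairwise distinct. If they are integers, one of them exceeds $\delta(w)^{-1/3}$.

By (iii), no lifted facet of a minimal cover is wide, whether or not its coefficients are integers.

In (ii) the point $y$ may depend on the weights. Consider, for example, a maximization problem with polynomially many $\phi$-smooth constraints of the form (1). If an optimal solution $y$ of its linear relaxation has $f(y)\ge w_0$, then adding all facets of all the individual constraints lowers the bound by a fraction of at most $\delta(f(y))$.

The next theorem shows that the order $\sqrt n$ cannot be reduced, and that wide facets form nearly all of the nontrivial boundary.

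**Theorem 2:** In the uniform model, the following hold with probability $1-o(1)$.

(i) In $O(n^2)$ arithmetic operations one can compute a sequentially lifted facet of width at least $\sqrt{\rho n}/5$. It is violated by at least $\rho/12$ at a point $y$ of the linear relaxation with $f(y)\ge\sqrt{\rho n}/20$.

(ii) The wide facets carry all but a fraction $n^{-n/3}$ of the total area of the nontrivial facets.

Let $y^*=(a_0/a(N))(1,\dots,1)$. We consider three computational tasks.

T1: Produce a wide facet of $P$.

T2: Produce a 0-1 point that lies on a wide facet of $P$.

T3: Produce a facet of $P$ violated by $y^*$, or state that $y^*\in P$.

An algorithm may be randomized and may give up. We call it *safe* if, on every input, any inequality it returns is a facet and any claim that $y^*\in P$ is true. Sequential lifting is safe.

**Theorem 3:** Consider the uniform model with $R=2^{\lceil n^\gamma\rceil}$ for a fixed rational $\gamma>0$. Suppose that a safe polynomial algorithm accomplishes T1 or T3, or that an arbitrary polynomial algorithm accomplishes T2, with probability at least $n^{-k}$ for a fixed $k$ and all large $n$. Then, for some polynomial $g$, the $g$-unique shortest vector problem can be solved in randomized polynomial time in the worst case.

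The latter problem asks for a shortest nonzero vector of a $d$-dimensional lattice, given that all lattice vectors not parallel to it are at least $g(d)$ times longer. Its hardness for every polynomial $g$ is a standard assumption in lattice cryptography.

## III. Properties of Wide Facets

We begin with some elementary facts and the published results that we use.

**Proposition 1:**

(a) A nontrivial facet (2) has $\beta\ge0$. For each $j$ it has a vertex with $x_j=0$ and a vertex with $x_j=1$. All its vertices satisfy $ax>a_0-R$.

(b) If $y\in[0,1]^n$ and $ay\le a_0-R$, then $y\in P$.

(c) A facet containing $y$ has width at least $2f(y)$.

*Proof:* (a) A facet on which $x_j$ is constant is trivial. Deleting $j$ from a vertex of the facet that contains it gives $\beta_j\ge0$. If a vertex of the facet contained all $j$ with $\beta_j>0$, then every vertex of the facet would, which is impossible. So each vertex omits such a $j$, and adding this $j$ must violate (1).

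(b) An extreme point of the set described has at most one fractional coordinate, and both of its roundings satisfy (1).

(c) Write $y$ as the mean of a random vertex of the facet. Two independent copies have expected Hamming distance $2f(y)$. ∎

**Proposition 2** [BZ, Z]: A lifted facet of a minimal cover $S$ can be computed, by sequential lifting, in $O(n|S|)$ operations. Every lifted facet of $S$ has $\beta_j\ge1$ whenever $a_j\ge\max_{i\in S}a_i$.

**Proposition 3** (Raikov's inequality; see [K]): Let $\mu$ be the uniform probability measure on a circle group. Nonempty compact subsets $A,B$ satisfy $\mu(A+B)\ge\min\{1,\mu(A)+\mu(B)\}$.

For a positive integer $h$ and $\sigma>0$, let $T_{h,\sigma}$ be the distribution of $(i+(e \bmod 1))/h$. Here $i$ is uniform in $\{0,\dots,h-1\}$, and $e$ is an independent centered normal variable of variance $\sigma/2\pi$.

**Proposition 4** [R, Theorem 4.1 of the arXiv version]: There is a constant $c_0$ with the following property. Let $4\sqrt d\le g(d)\le d^{O(1)}$. Suppose a probabilistic algorithm, polynomial in $d$, uses samples to distinguish the uniform distribution on $[0,1)$, with inverse polynomial advantage, from every $T_{h,\sigma}$ with $h\le2^{c_0d^2}$ and $d/g^2\le\sigma<4d/g^2$. Then the $g$-unique shortest vector problem can be solved in randomized polynomial time.

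Call a set $T\subseteq N$ *$\varepsilon$-dense*, with *center* $c$, if every real number in $[c-5R,c+5R]$ is within $\varepsilon R$ of $a(U)$ for some $U\subseteq T$. Lueker [L] showed that the subset sums of a fixed set of random numbers have exponentially small gaps. We need this for all sets at once, since the set will be determined by a facet.

**Theorem 4:** Let the weights be $\phi$-smooth. With probability at least $1-2^{-\sqrt n}$, for every integer $q\ge40\sqrt{\phi n}$, every set of $8q$ items is $\varepsilon_q$-dense, where

$$\varepsilon_q=2n\,2^{-m/4}+n/R,\qquad m=\lfloor q/(2\log n)\rfloor .$$

The second ingredient holds for arbitrary weights.

**Theorem 5:** Let $K$ be a positive integer and let $\varepsilon\le1/(48K^2)$. Suppose that a nontrivial facet has vertices $x,x'$ such that $x'\setminus x$ contains three disjoint $\varepsilon$-dense sets. Then the facet is $(9n^2R/K)$-close, and each of its vertices has weight at least $a_0-9n^2R/K$.

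Both theorems are proved in Section V. We now deduce Theorem 1 from them.

**Proof of Theorem 1:** Assume the conclusion of Theorem 4.

(i) Take vertices $x,x'$ of the facet at distance $w$, with $|x'\setminus x|\ge w/2$. Put $q=\lfloor w/48\rfloor$ and $\delta=\delta(w)$. Then $q\ge40\sqrt{\phi n}$ and $m\ge w/(100\log n)$, so $\varepsilon_q\le3n\delta^3$. The set $x'\setminus x$ contains three disjoint sets of $8q$ items. Theorem 5 applies with $K=\lfloor(144n\delta^3)^{-1/2}\rfloor$, and

$$9n^2/K\le216\,n^{5/2}\delta^{3/2}\le\delta .$$

(ii) We may assume $y\notin P$. Let $\lambda<1$ be the largest number with $\lambda y\in P$. Proposition 1(b) gives $\lambda\ge1/2$. The point $\lambda y$ lies on a facet violated by $y$, and this facet is nontrivial. By Proposition 1(c), its width is at least $2f(\lambda y)\ge2\lambda f(y)\ge f(y)$. Part (i) now gives

$$\lambda a_0\ge a(\lambda y)\ge a_0-\delta(f(y))R.$$

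(iii) If $\beta_i=\beta_j$ in a wide facet, then (i) gives $|a_i-a_j|\le2n^{-10}R$. The probability that this occurs for some pair $i\neq j$ is $O(n^{-7})$.

Now fix $w$ and put $\delta=\delta(w)$. By (i), a wide facet of width $w$ satisfies

$$|\beta_1a_2-\beta_2a_1|\le\delta R(\beta_1+\beta_2).$$

For a fixed nonzero pair $(\beta_1,\beta_2)\ge0$, this confines one of $a_1,a_2$, given the other, to an interval of length $4\delta R$. That has probability at most $5\phi\delta$. The zero pair requires $a_1\le\delta R$, which is less likely still. There are at most $4\delta^{-2/3}$ integer pairs in $[0,\delta^{-1/3}]^2$, so the total probability is at most $20\phi\delta^{1/3}\le20n^{-7/3}$. Summing over the at most $n$ values of $w$ completes the proof. ∎

## IV. The Algorithms

In this section we work in the uniform model, and put $\theta=\min\{\rho,1-\rho\}/2$.

### IV.1. Reaching the Threshold

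**Algorithm Cover**

Input: The inequality (1).

Output: A lifted facet of $P$.

1. Renumber the items so that $a_1\le\dots\le a_n$.
2. Let $r$ be the smallest index with $a_1+\dots+a_r>a_0$.
3. Let $p$ be the largest index with $a_p+\dots+a_r>a_0$.
4. Lift the minimal cover $S=\{p,\dots,r\}$ sequentially, in any order.

**Proof of Theorem 2:** (i) The running time follows from Proposition 2. Put $t=\lfloor\sqrt{\rho n}/8\rfloor$ and divide $(0,R]$ into $\lfloor n/(4t)\rfloor$ equal intervals. By Chernoff bounds, with probability $1-o(1)$:

- $a(N)\ge nR/3$;
- the items of weight at most $\rho R/6$ have total weight above $R$;
- each of the intervals contains at least $2t$ weights.

The first property gives $a_r\ge\rho R/3$, and shows that $|S|$ and $n-r$ are both $\Omega(n)$. Steps 2 and 3 give $a_1+\dots+a_{p-1}<a_r\le R$, so the second property yields $a_p\le\rho R/6$. Hence $x=S\setminus\{r\}$ satisfies

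$$a_0-ax\ge a_r-a_p\ge\rho R/6 .$$

Form $x'$ from $x$ by replacing items $r-t,\dots,r-1$ with items $r,\dots,r+t-1$. By the third property, these $2t$ consecutive weights lie in two adjacent intervals, and so differ by at most $9tR/n$. Thus $ax'-ax\le9t^2R/n\le\rho R/6$, and $x'$ satisfies (1).

Both $x$ and $x'$ consist of $|S|-1$ items, each with coefficient at least 1 by Proposition 2. So both lie on the facet, and its width is at least $2t\ge\sqrt{\rho n}/5$. The point $y=(x+x')/2+(\rho/12)e_{r+t}$, where $e_j$ denotes a unit vector, has the remaining properties.

(ii) Consider the nontrivial facets that are not wide. Assign each to an index $j$ of its largest coefficient, and project it along $e_j$. This divides its area by at most $\sqrt n$. Facets assigned to the same $j$ have $\beta_j>0$, so their projections have disjoint interiors. By Proposition 1(c), all their points satisfy $\sum_i\min\{y_i,1-y_i\}\le2f(y)\le w_0$. Their total area is therefore at most

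$$n^{3/2}\,(2w_0)^{n-1}/(n-1)!=n^{-n/2+o(n)} .$$

On the other hand, take any $y\in[\rho-\theta/4,\rho+\theta/4]^n$. The segment from $y-\theta(1,\dots,1)$ to $y+\theta(1,\dots,1)$ lies in the open unit cube. It starts in $P$, by Proposition 1(b), and ends outside $P$, so it meets a nontrivial facet. Projecting along $(1,\dots,1)$ shows that the nontrivial facets have total area at least $(\theta/2)^{n-1}$. ∎

### IV.2. The Tasks T1–T3: Passing the Threshold

Put $\delta=\delta(w_0)$. For $R$ as in Theorem 3, we have $1/R\le\delta\le2^{-n^{\gamma'}}$ for some $\gamma'>0$. Call an instance *fillable* if some 0-1 point satisfies $|ax-a_0|\le n^2\delta R$.

By Theorem 1, success in any of the three tasks gives recognizable evidence that the instance is fillable. Sums of samples from $T_{h,\sigma}$, however, stay near multiples of $1/h$. This is the fact behind Regev's cryptosystem [R], and it lets us construct instances that are rarely fillable. Let $\mathcal A$ be the algorithm assumed in Theorem 3.

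**Algorithm Distinguish**

Input: Samples $z_1,\dots,z_{n-1}\in[0,1)$.

Output: Accept or reject.

1. Put $a_j=\lfloor Rz_j\rfloor+1$ for $j<n$, and draw $a_n$ uniformly from $\{1,\dots,R\}$.
2. Put $a_0=\lfloor\rho\,a(N)\rfloor$. Reject if $a_0<2R$, and otherwise run $\mathcal A$.
3. For T1 or T3, accept if $\mathcal A$ returns an $(n\delta R/2)$-close inequality or states that $y^*\in P$.
4. For T2, accept if $\mathcal A$ returns a 0-1 point with $|ax-a_0|\le\delta R$.
5. In all other cases, reject.

Closeness is tested in polynomial time by intersecting $n+1$ intervals of admissible scale factors.

**Proof of Theorem 3:** Given $d$, take $n=d^c$, where the integer constant $c$ is large enough that $2^{c_0d^2}\le\delta^{-1/2}$. Put $g=\sqrt d\,n^{2k+5}$, which is polynomially bounded in $d$. We verify the hypothesis of Proposition 4.

*Acceptance implies that the instance is fillable.* This is clear in step 4. In step 3 the algorithm $\mathcal A$ is safe. A returned inequality is thus a facet, and any of its vertices has $|ax-a_0|\le(n+1)n\delta R/2$. If $y^*\in P$, then $ay^*=a_0$ forces some vertex of $P$ to have weight exactly $a_0$.

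*Uniform samples are accepted with probability at least $n^{-k}/2$.* The instance then follows the uniform model. Except with probability $2^{-\Omega(\sqrt n)}$, we have $a(N)\ge nR/3$, and parts (i) and (ii) of Theorem 1 hold. It suffices to show that success of $\mathcal A$ then implies acceptance. For T1 and T2 this is part (i).

For T3, let (2) be a facet violated by $y^*$. It is nontrivial, so we can scale it to have $\beta(N)=a(N)$. Then $\beta y^*=a_0>\beta_0$. Part (ii), applied to $y^*$, gives $\beta_0\ge a_0-\delta R$. Part (ii) also applies to the points

$$y=y^*\pm\theta\Bigl(e_j-\frac{a_j}{a(N)}(1,\dots,1)\Bigr),$$

which lie in the unit cube and have $ay=a_0$ and $f(y)=\Omega(n)$. It gives

$$a_0\pm\theta(\beta_j-a_j)=\beta y\le\frac{\beta_0}{1-\delta R/a_0}\le a_0+2\delta R .$$

So the facet is $(2\delta R/\theta)$-close, and it is accepted.

*Samples from $T_{h,\sigma}$ are accepted with probability $O(n^{-k-2})$.* The distance from $hz_j$ to the nearest integer has mean at most $\sqrt d/g=n^{-2k-5}$. By Markov's inequality, these distances sum to at most $n^{-k-2}$, except with probability $n^{-k-2}$. Fix samples with this property. For every 0-1 point $x$, the number $(h/R)\sum_{j<n}a_jx_j$ is then within $n^{-k-2}+nh/R$ of an integer.

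Since $h/R\le h\delta\le\delta^{1/2}$, the instance can be fillable only if, for $x_n=0$ or $x_n=1$, the number

$$\frac hR\Bigl(\rho\sum_{j<n}a_j+(\rho-x_n)a_n\Bigr) \tag{3}$$

is within $\tau=2n^{-k-2}$ of an integer. Put $\Lambda=h|\rho-x_n|\ge2\theta$. As $a_n$ varies, (3) runs through an arithmetic progression with $R$ terms and step $\Lambda/R\le\tau$. At most $(\Lambda+2)\cdot3\tau R/\Lambda$ of its terms are within $\tau$ of an integer. The instance is therefore fillable with probability $O(\tau)$.

The two acceptance probabilities differ by at least $n^{-k}/4$, for every $h$ and $\sigma$ in Proposition 4. ∎

## V. Proofs of Theorems 4 and 5

The proof of Theorem 4 enlarges a set of subset sums one item at a time, following Erdős and Heilbronn [EH] and Olson [O]. Lemma 1, and the passage from residues to intervals, are continuous forms of arguments used by Conlon, Fox and Pham [CFP]. To reach all sets of order $\sqrt n$, we apply the union bound only to much smaller sets, and then add those sets together by Proposition 3.

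**Lemma 1:** Let $A$ be a finite union of closed arcs of a circle, with $0<\mu(A)<1/2$, and let $0<b\le\mu(A)/2$. Then $Q=\{u:\mu((A+u)\setminus A)\le b\}$ has measure at most $8b$.

*Proof:* The function $u\mapsto\mu((A+u)\setminus A)$ is continuous and subadditive. Put $l=\lfloor\mu(A)/(2b)\rfloor\ge\mu(A)/(4b)$. Every sum $u$ of $l$ elements of $Q$ satisfies $\mu(A\cap(A+u))\ge\mu(A)/2$. The mean of $\mu(A\cap(A+u))$ over the circle is $\mu(A)^2$, so these sums occupy measure at most $2\mu(A)<1$. Proposition 3 gives $l\,\mu(Q)\le2\mu(A)$. ∎

Let $\alpha_j=(a_j-\xi_j)/R$, where the $\xi_j$ are uniform in $[0,1)$ and independent of each other and of the weights. The $\alpha_j$ are independent, lie in $(0,1]$, and have densities bounded by $\phi$. Let $\Sigma(B)=\{\alpha(U):U\subseteq B\}$. Fix $q\le n$ and $m$ as in Theorem 4, and put $\eta=2^{-m/4}$.

**Lemma 2:** With probability at least $1-n2^{-q/2}$, the following holds. For every item $i$ and every set $B\subseteq N\setminus\{i\}$ of $q$ items $j$ with $\alpha_j\le\alpha_i$, the set $\Sigma(B)+[0,n\eta]$ meets every residue class modulo $\alpha_i$.

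*Proof:* For $U\subseteq N\setminus\{i\}$, let $A(U)$ be the image of $\Sigma(U)+[0,\eta\alpha_i]$ in the circle $\mathbb R/\alpha_i\mathbb Z$, and write $\mu(U)=\mu(A(U))$. If $\mu(U)<1/2$, call an item $j\notin U\cup\{i\}$ *bad for $(i,U)$* when $\alpha_j\le\alpha_i$ and

$$\mu(U\cup\{j\})\le\mu(U)+\min\{\mu(U)/2,\;8/q\}.$$

Condition on $\alpha_i$ and the $\alpha_j$ with $j\in U$. Since $A(U\cup\{j\})=A(U)\cup(A(U)+\alpha_j)$, Lemma 1 shows that each other item is bad with probability at most $64\phi/q$, independently of the rest. The probability that at least $r=\lceil q/2\rceil$ items are bad is at most

$$\binom nr\Bigl(\frac{64\phi}{q}\Bigr)^r\le\Bigl(\frac{128e\phi n}{q^2}\Bigr)^r\le2^{-q}.$$

There are at most $n^{m+1}\le n2^{q/2}$ pairs $(i,U)$ with $|U|\le m$. So, with the stated probability, every such pair has fewer than $r$ bad items.

Now take any $i$ and $B$, and put $p=\lfloor q/(2m)\rfloor\ge q/(4m)$. We build disjoint sets $U_1,\dots,U_p\subseteq B$ in turn. Each starts empty. We repeatedly add to it an unused item of $B$ that is not bad for it, and stop when it has $m$ items or measure at least $1/2$. Before each addition at least $q/2+1$ items of $B$ are unused, so a suitable item exists.

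Each addition either multiplies the measure by more than $3/2$ or increases it by more than $8/q$. The measure starts at $2^{-m/4}$, so the first alternative occurs fewer than $m/2$ times. Hence each of the sets has measure at least $\min\{1/2,4m/q\}=4m/q$.

These $p$ measures sum to at least 1. By Proposition 3, the compact set $A(U_1)+\dots+A(U_p)$ is the whole circle. It is contained in the image of $\Sigma(B)+[0,n\eta]$. ∎

**Proof of Theorem 4:** The probability that $2q$ items have $\alpha_j<10/q$ is at most $\binom n{2q}(10\phi/q)^{2q}\le2^{-q}$. We exclude this event and the failure of Lemma 2, for all $q$. The total excluded probability is at most $n(n+1)2^{-20\sqrt n}\le2^{-\sqrt n}$.

Let $|T|=8q$, and order $T$ by the values $\alpha_j$. Split its first $2q$ items into sets $B_1,B_2$ of size $q$, and the rest into sets $G_1,G_2$ of size $3q$. Let $\nu$ be the largest $\alpha_j$ in $B_1\cup B_2$, so that $q\nu\ge10$. For $l=1,2$ put

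$$X_l=\Sigma(B_l\cup G_l)+[0,n\eta]\subseteq[0,L_l],\qquad L_l=\alpha(B_l)+\alpha(G_l)+n\eta .$$

If a compact set $X\subseteq\mathbb R$ meets every residue class modulo $t$, then $(X+t)\setminus X$ has Lebesgue measure at least $t$. Indeed, in each class it contains the successor of the largest element of $X$. Start from $\Sigma(B_l)+[0,n\eta]$ and add the items of $G_l$ one at a time. Lemma 2 then shows that $X_l$ has measure at least $n\eta+\alpha(G_l)$. Thus $[0,L_l]\setminus X_l$ has measure at most $\alpha(B_l)\le q\nu$, while $L_l\ge3q\nu$.

Let $2q\nu<z\le3q\nu$. Each of $X_1$ and $z-X_2$ misses a part of $[0,z]$ of measure at most $q\nu$, so the two sets intersect. Consequently the closed set $X_1+X_2=\Sigma(T)+[0,2n\eta]$ contains $[2q\nu,3q\nu]$, an interval of length at least 10. Replacing $\alpha_j$ by $a_j/R$ moves each subset sum by at most $n/R$. ∎

**Proof of Theorem 5:** Divide (1) by $R$, so that $0<a_j\le1$ for $j\in N$. Let the facet be (2).

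*Step 1: Reflection.* Let $C$ be the set of 0-1 points that agree with $x$ wherever $x$ and $x'$ agree. If $v\in C$ and $av\ge a_0$, then $x+x'-v$ is a 0-1 solution of (1). It satisfies (2), and so $\beta v\ge\beta_0$. Thus, for $v\in C$,

$$av\le a_0\Rightarrow\beta v\le\beta_0,\qquad av\ge a_0\Rightarrow\beta v\ge\beta_0 . \tag{4}$$

*Step 2: Centering.* Let $B_1,B_2,B_3$ be the dense sets, with centers $c_1,c_2,c_3$. Density gives $1\le c_l\le a(B_l)$. Feasibility of $x'$ and Proposition 1(a) give

$$a(x\cap x')\le a_0-c_1-c_2-c_3\le ax .$$

Hence some set $W$ with $x\cap x'\subseteq W\subseteq x$ has weight within 1 of $a_0-c_1-c_2-c_3$. Move $c_3$ by at most 1 to make the two numbers equal.

For $U\subseteq B_l$, call $t(U)=a(U)-c_l$ its *offset*. For each $l$, every number in $[-4,4]$ is within $\varepsilon$ of the offset of a subset of $B_l$. For any sets $U_l\subseteq B_l$, the point $W\cup U_1\cup U_2\cup U_3$ lies in $C$ and has weight $a_0+t(U_1)+t(U_2)+t(U_3)$.

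Let $U,U'\subseteq B_1$ and $V,V'\subseteq B_2$, with $|t(U)+t(V)|\le4-\varepsilon$. Then

$$t(U)+t(V)+2\varepsilon\le t(U')+t(V')\ \Rightarrow\ \beta(U)+\beta(V)\le\beta(U')+\beta(V'). \tag{5}$$

To see this, choose a subset of $B_3$ with offset within $\varepsilon$ of $-t(U)-t(V)-\varepsilon$. Complete both pairs by this subset and $W$, and apply (4).

*Step 3: On $B_1$, $\beta$ is almost proportional to $a$.* Choose $V_0,\dots,V_K\subseteq B_2$ with $|t(V_i)-i/K|\le\varepsilon$, and put $\kappa=\beta(V_K)-\beta(V_0)$. Let $U,U'\subseteq B_1$ have offsets of absolute value at most $2+\varepsilon$. Apply (5) with each consecutive pair $V_i,V_{i+1}$ and average over $i$. This yields

$$t(U')-t(U)\le1/K-4\varepsilon\ \Rightarrow\ \beta(U')-\beta(U)\le\kappa/K, \tag{6}$$

$$t(U')-t(U)\ge1/K+4\varepsilon\ \Rightarrow\ \beta(U')-\beta(U)\ge\kappa/K. \tag{7}$$

Taking $U=U'$ in (6) shows that $\kappa\ge0$. We claim that, if both offsets lie in $[-2,2]$, then

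$$\bigl|\beta(U')-\beta(U)-\kappa\,(a(U')-a(U))\bigr|\le3\kappa/K. \tag{8}$$

By symmetry assume that $u=t(U')-t(U)\in[0,4]$. For any $p\ge1$, density provides a sequence of subsets of $B_1$ leading from $U$ to $U'$ in $p$ steps, each of which changes the offset by $u/p$, up to an error of $2\varepsilon$. All the offsets have absolute value at most $2+\varepsilon$. Note also that $6\varepsilon p\le1/K$ for $p\le5K$.

For the upper bound take $p=\lceil uK\rceil+1$. Then $u/p\le1/K-6\varepsilon$, so (6) applies to every step, and $\beta(U')-\beta(U)\le\kappa(u+2/K)$.

For the lower bound, suppose first that $uK\ge2$, and take $p=\lfloor uK\rfloor-1$. Then $u/p\ge1/K+6\varepsilon$, and (7) gives $\beta(U')-\beta(U)\ge\kappa(u-2/K)$. If $uK<2$, then (6) with $U$ and $U'$ interchanged gives $\beta(U')-\beta(U)\ge-\kappa/K\ge\kappa(u-3/K)$. This proves (8).

*Step 4: Extension to all the coefficients.* Consider the affine function

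$$\psi(v)=\kappa(av-a_0)-(\beta v-\beta_0),$$

and put $E=4\kappa/K$. Let $v^0=W\cup U_1\cup U_2\cup U_3$, where each $U_l\subseteq B_l$ has $|t(U_l)|\le\varepsilon$.

Let $v$ be $v^0$, or any 0-1 point differing from $v^0$ in one coordinate. By changing only the part of $v$ in $B_1$, we can reach a point $v'$ with $a_0-2\varepsilon\le av'\le a_0$. The old and new offsets have absolute value at most $1+4\varepsilon\le2$. Validity of (2) gives $\psi(v')\ge-2\varepsilon\kappa$, so (8) gives $\psi(v)\ge-E$.

From $v^0$ we can likewise reach a point $v'\in C$ with $a_0\le av'\le a_0+2\varepsilon$. Now (4) gives $\psi(v')\le2\varepsilon\kappa$, and so $\psi(v^0)\le E$.

Let $\psi_j$ be the change in $\psi$ when coordinate $j$ of $v^0$ is flipped. Then $|\psi_j|=|\kappa a_j-\beta_j|$, and we have shown that $|\psi(v^0)|\le E$ and $\psi_j\ge-2E$. Every vertex $v$ of the facet satisfies

$$\psi(v^0)+\sum_{j:\,v_j\ne v^0_j}\psi_j=-\kappa(a_0-av)\le0 . \tag{9}$$

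By Proposition 1(a), each $j$ occurs in (9) for some vertex. It follows that $|\kappa a_j-\beta_j|\le2nE=8n\kappa/K$ for all $j\in N$. Since $\beta\neq0$, we have $\kappa>0$, and we scale (2) so that $\kappa=1$. Then

$$|a_0-\beta_0|\le|\psi(v^0)|+\sum_{j\in N}|a_j-\beta_j|\le(4+8n^2)/K\le9n^2/K.$$

Finally, (9) gives $a_0-av\le(2n+1)E\le9n^2/K$ for every vertex $v$ of the facet. ∎

## VI. Summary

In the uniform model, the largest width of a facet lifted from a minimal cover is $\Theta(\sqrt n)$ with high probability. Every nontrivial facet of width at least $2000\sqrt n$ is nearly the original constraint. For weights of $n^\gamma$ bits, and under the lattice assumption, no safe polynomial algorithm exceeds the width obtained by sequential lifting by more than a constant factor with inverse polynomial probability.

Three questions remain. First, small width is shown here to be necessary for easy computation, but not to be sufficient, and it would be useful to know which narrow facets can be found. Second, our results for T1 and T3 concern safe algorithms. They leave open what can be done by an algorithm that sometimes returns a non-facet and supplies no vertex. Third, we do not know whether the factor $\log n$ in $\delta(w)$ can be removed.
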